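\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Algorithm}{Algorithm}[section]

\newcommand{\Qb}{\overline{\mathbb Q}}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bI}{\mathbf I}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\up}{{B^{\uparrow}}}
\DeclareMathOperator{\tr}{tr}

\title{Exact Parameter Estimation for Multiple Class Missing Data:\\ Which Patterns Admit a Closed Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal data from several classes with a common covariance matrix have explicit maximum likelihood estimators (MLEs) when the missing values form a monotone pattern. We determine all patterns for which explicit MLEs exist. We assume only the sample sizes needed for the MLEs to exist, and that no class observes a feature exactly once. Call a design laminar if, for any two features, the sets of samples observing them are nested or disjoint. For a laminar design, the MLEs are given by a rational recursion. For every other design, almost surely no solution of the likelihood equations can be expressed by radicals, and with positive probability the likelihood has more than one local maximum. The proof rests on an exact solution of the two-feature problem for all sample sizes and any number $G$ of classes. There the likelihood equations reduce to one explicit polynomial, whose degree can be as large as $4G+5$ and whose Galois group contains the alternating group. As an application, the maximum likelihood rule of Linear Discriminant Analysis (LDA) has a closed form if and only if the design is monotone.
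\end{abstract}

\section{Introduction}
Dropout in a longitudinal study produces monotone missing data, but small changes of protocol destroy this structure. For instance, suppose that two groups of patients take two tests. Some patients in the first group miss the second test, and some in the second group miss the first. Each group is monotone, while the pooled data are not.

Nguyen et al.\ \cite[Theorem 3.2]{epem} gave exact formulas, called EPEM, for the MLEs of the class means and the common covariance matrix when all classes are monotone in the same order of the features. In this paper we replace their sufficient condition by a necessary and sufficient one. The difficult direction is necessity, since the failure of a particular factorization does not exclude formulas of another kind. We exclude every formula built from arithmetic operations and extraction of roots. In the example above, the MLE is governed by an unsolvable quintic.

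The contributions are the following: (1) We prove that the MLEs can be expressed by radicals exactly for laminar designs, with any number of features and classes, even when non-maximal patterns occur only once; (2) We prove that these are also exactly the designs whose likelihood almost surely has at most one local maximum; (3) For two features, we find the exact number of solutions of the likelihood equations for every design, and show that when this number is at least five, equations of lower degree do not suffice; (4) We show that the obstruction persists if only the direction of an LDA boundary is wanted.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:method} states the results, first for two features and then in general. Section \ref{sec:lda} treats LDA, and Section \ref{sec:examples} gives examples. The proofs follow the conclusion, in the appendices.

\section{Related Works}\label{sec:related}
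Earlier work falls into three categories. The first consists of explicit estimators. Anderson \cite{anderson} introduced the factorization of the likelihood into regressions, Fujisawa \cite{fujisawa} gave formulas for the general one-class monotone case, and Nguyen et al.\ \cite{epem} treated several classes. Rubin \cite{rubin} described how to factor a general pattern, using variables that are more observed than others or never observed together. The positive half of our classification (Theorem \ref{thm:laminar}) is an application of the method of Anderson and Rubin, and no novelty is claimed for that idea. For non-monotone patterns, Andersson and Perlman \cite{ap} recover explicit MLEs by imposing conditional independences, which changes the model. The DPER algorithm \cite{dper} estimates means and variances feature by feature and solves a cubic for each covariance. Its output is expressible by radicals, so for the non-laminar designs of Theorem \ref{thm:main} it is almost surely not the joint MLE.

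The second category consists of negative results for one class and two features. Murray \cite{murray} gave a data set whose likelihood has two maxima of opposite correlation. The work closest to ours is that of Ho\c{s}ten and Sullivant \cite[Theorem 2.1]{hs}. By a computer calculation with randomly chosen counts and data, they found that the likelihood equations have nine complex solutions. Theorem \ref{thm:two} recovers this number as one case of a formula for all counts and any number of classes, and determines the Galois group up to index two.

The third category supplies algebraic tools. Irreducibility of the variety of data and critical points is a standard device of likelihood geometry \cite{huh}. Gross, Drton and Petrovi\'c \cite{gdp} exhibited unsolvable likelihood equations for variance components. Our notion of $r$-solvability is a variant of Duff's Galois width \cite{duff} in which radicals are free. We know of no earlier theorem that excludes closed forms for all non-laminar designs.

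\section{Methodology}\label{sec:method}
There are $p$ features, $G$ classes and $N$ independent samples. Sample $s$ belongs to class $g(s)$, follows $N_p(\mu^{(g(s))},\Sigma)$, and is observed on a nonempty set $A_s$ of features, with values $x_s$. The labels and the sets $A_s$ are fixed and form the \emph{design}. The sets $A_s$ are called \emph{patterns}. Up to a constant, minus twice the log likelihood is
\begin{equation}\label{eq:f}
f(\theta;x)=\sum_{s}\Big[\log\det\Sigma_{A_s}+\big(x_s-\mu^{(g(s))}_{A_s}\big)^{\top}\Sigma_{A_s}^{-1}\big(x_s-\mu^{(g(s))}_{A_s}\big)\Big].
\end{equation}
Here $\Sigma_A$ is a principal submatrix, and $\theta$ lists the identifiable parameters, namely those $\mu_i^{(g)}$ and $\sigma_{ij}$ that occur in \eqref{eq:f}. The parameter space $\Theta$ is the open set of all $\theta$ that come from a positive definite $\Sigma$. A \emph{critical point} is a complex solution of $\nabla_\theta f=0$ with all $\det\Sigma_{A_s}\ne0$. We write $\rho_{ij}^2=\sigma_{ij}^2/(\sigma_{ii}\sigma_{jj})$.

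Let $O_i\neq\emptyset$ be the set of samples that observe feature $i$. Features $i$ and $j$ \emph{cross} if $O_i\cap O_j$, $O_i\setminus O_j$ and $O_j\setminus O_i$ are all nonempty. The design is \emph{laminar} if no two features cross, and \emph{monotone} if the sets $O_i$ form a chain.

Let $n_A$ be the number of samples with pattern $A$, and $G_A$ the number of classes among them. We use two conditions.
\begin{itemize}
\item[(C1)] $n_M\ge |M|+G_M$ for every pattern $M$ that is maximal under inclusion.
\item[(C2)] No class observes a feature in exactly one of its samples.
\end{itemize}
The first condition loses no generality.

\begin{proposition}\label{prop:exist}
An MLE exists with positive probability if and only if \textup{(C1)} holds.
\end{proposition}

Let $\Qb$ be the field of algebraic numbers. Data $x$ are \emph{generic} if their entries are algebraically independent over $\Qb$, which holds almost surely. An element is \emph{$r$-solvable} over a field $\K\supseteq\Qb$ if it lies in a finite tower of extensions of $\K$, each of which either adjoins a radical or has degree at most $r$. \emph{Expressible by radicals} means $1$-solvable. Unless another field is named, $\K$ is the field $\Qb(x)$ generated by the raw data.

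\subsection{MLEs for Two-feature Missing Data}\label{sec:two}
\subsubsection{Data Partition}
Let $p=2$, and suppose that the features cross. Class $g$ has $n^{(g)}$ complete samples and $n_i^{(g)}$ samples observing only feature $i$. The totals $n,n_1,n_2$ are positive, and we put $m_i=n+n_i$. Call class $g$ \emph{mixed} if its three counts are positive, and in that case set
\[
q_g=\frac{n_1^{(g)}n_2^{(g)}}{(n^{(g)}+n_1^{(g)})(n^{(g)}+n_2^{(g)})}\in(0,1).
\]
Let $\cQ_1$ be the set of values $q_g$ taken by exactly one mixed class, and $\cQ_2$ the set of values taken by at least two.

Let $W=(w_{ij})$ be the pooled within-class sum of squares and cross products matrix of the complete samples. When $n^{(g)}n_i^{(g)}>0$, let $\xi_i^{(g)}$ be the difference between the means of feature $i$ in the incomplete and in the complete samples of class $g$, divided by $(1/n^{(g)}+1/n_i^{(g)})^{1/2}$. Let $v_i$ be the pooled within-class sum of squares of the samples observing only feature $i$, plus the sum of $(\xi_i^{(g)})^2$ over the non-mixed classes for which it is defined.

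Put $\varepsilon_i=0$ if $v_i$ vanishes identically and $\varepsilon_i=1$ otherwise. With $\varepsilon=\varepsilon_1+\varepsilon_2$, define
\begin{equation}\label{eq:d}
d=4|\cQ_1|+6|\cQ_2|+\max(2,\,2\varepsilon+1).
\end{equation}

\subsubsection{Maximum Likelihood Estimators}
Define the following rational functions of $t$, where primes denote derivatives:
\[
\alpha_i=v_i+\frac{w_{ii}}{1-t}+\sum_{g\text{ mixed}}\frac{(\xi_i^{(g)})^2}{1-q_gt},\qquad
\gamma=\frac{w_{12}}{1-t}+\sum_{g\text{ mixed}}\frac{\sqrt{q_g}\,\xi_1^{(g)}\xi_2^{(g)}}{1-q_gt},\qquad
\tilde\gamma=\frac{\gamma}{t}+2\gamma',
\]
\[
\Delta=\gamma(\alpha_1\alpha_2)'-\tilde\gamma\alpha_1\alpha_2,\qquad
\Delta_0=\frac{n\alpha_1\alpha_2}{1-t}-m_1\alpha_1'\alpha_2-m_2\alpha_1\alpha_2',\qquad
\Delta_i=\frac{\gamma\Delta_0+m_i\Delta}{\alpha_i},
\]
for $i=1,2$, and
\[
\cP(t)=\big(\Delta_0^2-t\Delta_1\Delta_2\big)\;t(1-t)^6\prod_{q\in\cQ_1}(1-qt)^4\prod_{q\in\cQ_2}(1-qt)^6 .
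\]

\begin{theorem}\label{thm:two}
Let $p=2$, let the features cross, and assume \textup{(C1)}.
\begin{enumerate}
\item[(i)] For generic data, $\cP$ is a polynomial of degree $d$ with distinct roots. Its roots correspond bijectively to the critical points through
\[
\rho_{12}^2=t,\qquad \sigma_{ii}=\frac{\Delta}{\Delta_i},\qquad \sigma_{12}=\frac{\Delta\Delta_0}{\Delta_1\Delta_2},
\]
the means being given by generalized least squares.
\item[(ii)] The Galois group of $\cP$ over $\Qb(x)$ contains the alternating group $\mathfrak A_d$.
\item[(iii)] If $d\ge5$, the likelihood has at least two local maxima for a nonempty open set of data. Condition \textup{(C2)} implies $d\ge5$.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:two}.

\subsection{MLEs for Multiple-feature Missing Data}
Consider first a laminar design. Group the features with the same set $O_i$ into a \emph{block} $B$, call this set $O_B$, and put $\up=\{i:O_i\supsetneq O_B\}$. Every sample in $O_B$ observes $\up\cup B$. Using these samples and features, let $\bar x_B^{(g)}$ be the class means and $\mathbf W_B$ the pooled within-class sum of squares and cross products matrix. Partition both so that index $1$ refers to $\up$ and index $2$ to $B$.

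\begin{theorem}\label{thm:laminar}
For a laminar design satisfying \textup{(C1)} and generic real data, there is exactly one critical point. It is the MLE, and it is computed by the following algorithm.
\end{theorem}

\begin{Algorithm}[multiple-class laminar missing data]\label{alg}\leavevmode
\begin{enumerate}
\item Input: the data, with the blocks ordered by decreasing $|O_B|$.
\item For each block $B$, omitting the terms that involve $\up$ when it is empty:
\begin{itemize}
\item Compute: $\bP_B=[\mathbf W_B]_{21}[\mathbf W_B]_{11}^{-1}$ and $\bQ_B=\big([\mathbf W_B]_{22}-\bP_B[\mathbf W_B]_{12}\big)/|O_B|$.
\item Update, for the classes $g$ that meet $O_B$:
\begin{gather*}
\hat\mu_B^{(g)}=[\bar x_B^{(g)}]_2-\bP_B\big([\bar x_B^{(g)}]_1-\hat\mu_{\up}^{(g)}\big),\\
\hat\Sigma_{B,\up}=\bP_B\hat\Sigma_{\up},\qquad
\hat\Sigma_B=\bQ_B+\bP_B\hat\Sigma_{\up}\bP_B^{\top}.
\end{gather*}
\end{itemize}
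\item Output: $\hat\theta$.
\end{enumerate}
\end{Algorithm}

For monotone designs this is EPEM. The main theorem shows that there are no further cases.

\begin{theorem}\label{thm:main}
Under \textup{(C1)} and \textup{(C2)}, the following are equivalent.
\begin{enumerate}
\item[(a)] The design is laminar.
\item[(b)] Almost surely, there is exactly one critical point.
\item[(c)] Almost surely, the MLE exists and is given by a rational function of the data.
\item[(d)] With positive probability, an MLE exists and is expressible by radicals.
\item[(e)] Almost surely, the likelihood has at most one local maximum in $\Theta$.
\end{enumerate}
More precisely, assume only \textup{(C1)}. Let features $i,j$ cross, and let $d$ be the number \eqref{eq:d} for the design obtained by deleting all other features. If $d\ge5$, then \textup{(e)} fails, and for all generic data and every critical point, $\rho_{ij}^2$ is not $(d-1)$-solvable.
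\end{theorem}
Theorems \ref{thm:laminar} and \ref{thm:main} are proved in Appendices \ref{app:laminar} and \ref{app:main}.

\section{Applications in Linear Discriminant Analysis with Missing Data}\label{sec:lda}
Let $G\ge2$. Suppose that every class observes every feature and that every two features are observed together in some sample, so that all parameters are identifiable. The maximum likelihood LDA rule separates classes $g\ne h$ by a hyperplane with normal vector
\[
\beta_{gh}=\Sigma^{-1}\big(\mu^{(g)}-\mu^{(h)}\big),
\]
evaluated at the MLE. The direction of this vector carries much less information than $\hat\theta$, so it might have a closed form even when $\hat\theta$ has none. This does not happen.

\begin{theorem}\label{thm:lda}
In this setting, assume \textup{(C1)} and \textup{(C2)}, and let the data be generic. If the design is monotone, the MLE of $\beta_{gh}$ is a rational function of the data. Otherwise, at every critical point and for all $g\ne h$, no nonzero multiple of $\beta_{gh}$ is expressible by radicals.
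\end{theorem}
The proof is in Appendix \ref{app:lda}.

\section{Examples}\label{sec:examples}
The patterns $\{1\}$, $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$, $\{1,5\}$ of a branching questionnaire form a laminar design that is not monotone. Under (C1) and (C2), Algorithm \ref{alg} applies. Now add a single sample with pattern $\{2\}$ to a class that already observes feature $2$. Features $1$ and $2$ then cross, and no formula by radicals exists.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
\textbf{Design} & $|\cQ_1|$ & $|\cQ_2|$ & $\varepsilon$ & $d$\\
\midrule
Two classes, monotone in opposite orders & 0&0&2&5\\
One class, $n_1=n_2=1$ &1&0&0&6\\
One class, $n_1\ge2$, $n_2=1$ &1&0&1&7\\
One class, $n_1,n_2\ge2$ &1&0&2&9\\
$G\ge2$ mixed classes, equal $q_g$, all $n_i^{(g)}\ge2$ &0&1&2&11\\
$G$ mixed classes, distinct $q_g$, all $n_i^{(g)}\ge2$ &$G$&0&2&$4G+5$\\
A complete class and two one-sample classes $\{1\}$, $\{2\}$ &0&0&0&2\\
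\bottomrule
\end{tabular}
\caption{The number of critical points for two crossing features.}\label{tab}
\end{table}

Table \ref{tab} evaluates \eqref{eq:d}. Its fourth row agrees with the computation in \cite{hs}. By the sixth row and Theorem \ref{thm:main}, no fixed degree of auxiliary equations suffices for all numbers of classes, even with two features. In the last row (C2) fails and the MLE needs only square roots, so (C2) cannot be omitted from the equivalence of (a) and (d).

\section{Conclusion}
Under (C1) and (C2), rational MLEs, MLEs by radicals and an almost surely unique local maximum occur for the same designs, the laminar ones. When all parameters are identifiable, these are exactly the monotone designs treated by EPEM. The results concern exact formulas and do not limit numerical approximation. Two questions are left open: the exact number of critical points for more than two features, and solvability for the designs violating (C2) in which every crossing pair has $d\le3$.

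\appendix

\section{Auxiliary Lemmas and Proof of Proposition \ref{prop:exist}}
Whenever class $g$ has $n_{g,A}>0$ samples with pattern $A$, let $\bar x_{g,A}$ be their mean, and take $n_{g,A}-1$ orthonormal (Helmert) contrasts of them. Collect the contrasts for pattern $A$ in a matrix $Y_A$ of size $|A|\times(n_A-G_A)$, and put $W_A=Y_AY_A^\top$. The map $x\mapsto(\bar x_{g,A},Y_A)$ is an invertible linear map over $\Qb$, and
\begin{equation}\label{eq:suff}
f=\sum_A\Big[n_A\log\det\Sigma_A+\tr(\Sigma_A^{-1}W_A)+\sum_gn_{g,A}(\bar x_{g,A}-\mu_A^{(g)})^\top\Sigma_A^{-1}(\bar x_{g,A}-\mu_A^{(g)})\Big].
\end{equation}
The letter $M$ always denotes a maximal pattern. Let $\Theta^+\supseteq\Theta$ be the set of real $\theta$ for which every $\Sigma_M$ is positive definite. Conditioning on more variables cannot increase a conditional variance, so on $\Theta^+$
\begin{equation}\label{eq:prec}
(\Sigma_M^{-1})_{kk}\ge(\Sigma_A^{-1})_{kk}\qquad(k\in A\subseteq M).
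\end{equation}

\begin{lemma}\label{lem:compact}
Let $x$ range over a compact set of real data on which every $W_M$ is positive definite. For each $c$, the sets $\{\theta\in\Theta^+:f(\theta;x)\le c\}$ lie in one compact subset of $\Theta^+$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ with $W_M\succeq\delta N\bI$ throughout. By \eqref{eq:prec}, the first two terms of \eqref{eq:suff} sum to at least $\sum_s[\log\det\Sigma_{A_s}+\delta\tr\Sigma_{A_s}^{-1}]$. This bounds all eigenvalues away from $0$ and $\infty$. The last term then bounds the means.
\end{proof}

The next lemma embeds the likelihood of a set $S$ of features in the full likelihood. Let $R$ be the complement of $S$. Let $f_S,\theta_S,\Theta_S$ refer to the design restricted to $S$, with empty samples dropped. Write $\theta=(\theta_S,\zeta)$, and let $\zeta_0$ be given by $\mu_R^{(g)}=0$, $\Sigma_{R,S}=0$, $\Sigma_R=\bI$.

\begin{lemma}\label{lem:embed}
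Assume \textup{(C1)}, and let $y$ be generic real data on $S$. There are real data $x^*$ extending $y$, expressible by radicals over $\Qb(y)$, such that
\[
\varphi(\theta)=f(\theta;x^*)-f_S(\theta_S;y)
\]
attains its minimum over $\Theta^+$ exactly on $\{\zeta=\zeta_0\}$, and its Hessian in $\zeta$ is positive definite there.

Consequently, each critical point $\theta_S\in\Theta_S$ for $y$ gives a critical point $(\theta_S,\zeta_0)\in\Theta$ for $x^*$. The Hessian of $f$ at this point is the direct sum of the Hessian of $f_S$ and a positive definite matrix.
\end{lemma}
\begin{proof}
For each sample fix a maximal pattern $M(s)\supseteq A_s$. For $k\in M$, let $\nu_{M,k}>0$ count the samples with $M(s)=M$ and $k\in A_s$. Put $x^*_{sk}=0$ when $k\in R$ and $A_s$ is not maximal.

For each $M$, consider vectors indexed by the $n_M$ samples with pattern $M$. By (C1) and genericity, the $G_M$ class indicators and the vectors $(y_{si})_s$, $i\in M\cap S$, are linearly independent, and their span $\mathcal L_M$ has codimension at least $|M\cap R|$. Choose the vectors $(x^*_{sk})_s$, $k\in M\cap R$, orthogonal to $\mathcal L_M$ and to each other, with squared lengths $\nu_{M,k}$. The Gram--Schmidt process does this using only square roots.

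Write $A=A_s$ and $g=g(s)$. Given $y_s$, the features in $A\cap R$ have conditional mean
\[
\eta_s=\mu^{(g)}_{A\cap R}+\Sigma_{A\cap R,A\cap S}\,\Sigma_{A\cap S}^{-1}\big(y_s-\mu^{(g)}_{A\cap S}\big).
\]
Their conditional covariance $C_s$ has as its inverse the principal submatrix of $\Sigma_A^{-1}$ on $A\cap R$. Thus
\[
\varphi=\sum_s\big[\log\det C_s+(x^*_{s,R}-\eta_s)^\top C_s^{-1}(x^*_{s,R}-\eta_s)\big].
\]
Over the samples with pattern $M$, the matrix $C_s$ is constant and each coordinate of $\eta_s$ forms a vector in $\mathcal L_M$. So the cross terms sum to zero, and \eqref{eq:prec} gives
\begin{align*}
\varphi&=\sum_s\Big[\log\det C_s+\eta_s^\top C_s^{-1}\eta_s+\sum_{k\in A_s\cap R}(\Sigma_{M(s)}^{-1})_{kk}\Big]\\
&\ge\varphi_1:=\sum_s\big[\log\det C_s+\eta_s^\top C_s^{-1}\eta_s+\tr C_s^{-1}\big]\ \ge\ \sum_s|A_s\cap R|.
\end{align*}
Both inequalities are equalities when $\zeta=\zeta_0$.

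Conversely, equality in the last one forces $\eta_s=0$ and $C_s=\bI$ for all $s$. The linear independence above then gives $\Sigma_{M\cap R,M\cap S}=0$ for every $M$. It follows that the means in $\zeta$ vanish and that $\Sigma_{M\cap R}=\bI$, so $\zeta=\zeta_0$.

At $\zeta_0$, the second derivative of $\varphi$ in a direction $\dot\zeta$ is at least that of $\varphi_1$, which is $\sum_s(2|\dot\eta_s|^2+\tr\dot C_s^2)$. Here
\[
\dot\eta_s=\dot\mu^{(g)}_{A\cap R}+\dot\Sigma_{A\cap R,A\cap S}\,\Sigma_{A\cap S}^{-1}\big(y_s-\mu^{(g)}_{A\cap S}\big),\qquad \dot C_s=\dot\Sigma_{A\cap R}.
\]
By the same linear independence, the sum vanishes only if $\dot\zeta=0$. Finally, $\nabla\varphi=0$ on all of $\{\zeta=\zeta_0\}$, so the second derivatives of $\varphi$ that involve $\theta_S$ vanish there.
\end{proof}

Let $T=T(x)$ consist of all $\bar x_{g,A}$, the symmetric matrices $W_M$, and the matrices $Y_A$ for non-maximal $A$. By \eqref{eq:suff}, $f$ depends on $x$ only through $T$. A \emph{generic pair} $(x,\theta)$ consists of generic data and one of their critical points, with entries in any field containing $\Qb$.

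\begin{lemma}\label{lem:generic}
Assume \textup{(C1)}, and let $(x,\theta)$ and $(\tilde x,\tilde\theta)$ be generic pairs.
\begin{enumerate}
\item[(i)] The point $\theta$ is algebraic over $\Qb(T)$, and $(T,\theta)\mapsto(\tilde T,\tilde\theta)$ defines an isomorphism $\Qb(T,\theta)\cong\Qb(\tilde T,\tilde\theta)$.
\item[(ii)] The coordinates of $\theta$ are algebraically independent over $\Qb$, and the Hessian of $f$ at $\theta$ is nonsingular.
\item[(iii)] For a rational function $\psi$ over $\Qb$, $\psi(\theta)$ is $r$-solvable over $\Qb(x)$ if and only if $\psi(\tilde\theta)$ is $r$-solvable over $\Qb(\tilde x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau$ list the entries strictly above the diagonal of all $Y_M$. By (C1), $(T,\tau)$ has as many coordinates as $x$. We can recover $Y_M$ row by row. The first $i$ entries of row $i$ satisfy $i-1$ linear equations, given by the inner products with the earlier rows. Since the leading minors of $Y_M$ are nonzero, these equations express the first $i-1$ entries as affine functions of the $i$th, with some slope vector $b$. The value of $(W_M)_{ii}$ then gives a quadratic equation. Its leading coefficient $1+b^\top b$ is a nonzero rational function of $Y_M$. Hence $\Qb(x)$ arises from $\Qb(T,\tau)$ by square roots, and the coordinates of $(T,\tau)$ are algebraically independent.

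Let $\mathcal X$ be the variety over $\Qb$ of all $(T,\theta)$ with $\theta$ critical. Put $u_{g,A}=\Sigma_A^{-1}(\bar x_{g,A}-\mu_A^{(g)})$ and $H_A=\Sigma_A^{-1}W_A\Sigma_A^{-1}$. Use $u_{g,A}$ and $H_M$ as coordinates in place of $\bar x_{g,A}$ and $W_M$. The likelihood equations for $\mu_i^{(g)}$ and $\sigma_{ij}$ are
\[
\sum_{A\ni i}n_{g,A}(u_{g,A})_i=0,\qquad
\sum_{A\ni i,j}\Big(H_A+\sum_gn_{g,A}u_{g,A}u_{g,A}^\top-n_A\Sigma_A^{-1}\Big)_{ij}=0 .
\]
The equations of the first kind involve disjoint sets of coordinates, and each can be solved for one of them. Each equation of the second kind can be solved for an entry $(H_M)_{ij}$ that occurs in no other equation. So $\mathcal X$ is the product of $\{\theta:\prod_A\det\Sigma_A\neq0\}$ and an affine space. It is irreducible, and its dimension is the number of coordinates of $T$.

Every generic pair therefore gives a generic point $(T,\theta)$ of $\mathcal X$. This proves (i) and the first part of (ii). The Hessian determinant is nonzero somewhere on $\mathcal X$, by Lemma \ref{lem:embed} with $S=\emptyset$, so it is nonzero at generic points.

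For (iii), note that $\tau$ is algebraically independent over $\Qb(T,\theta)$, so the isomorphism extends by $\tau\mapsto\tilde\tau$. By the first paragraph, $r$-solvability over $\Qb(x)$ is equivalent to $r$-solvability over $\Qb(T,\tau)$.
\end{proof}

\begin{lemma}\label{lem:special}
Let $\Qb\subseteq\K\subseteq\mathbb C$ be a field and $h$ a tuple of indeterminates. If $\psi\in\mathbb C[[h]]$ is $r$-solvable over $\K(h)$, then $\psi(0)$ is $r$-solvable over $\K$.
\end{lemma}
\begin{proof}
The lexicographic order of vanishing is a valuation on the fraction field of $\mathbb C[[h]]$. Extend it to an algebraic closure. The residue field of $\K(h)$ is $\K$, and the residue of $\psi$ is $\psi(0)$. Take residue fields in a tower containing $\psi$.

We use two standard facts \cite{ep}. A residue degree is at most the degree of the extension. In residue characteristic zero, a finite Galois extension has a Galois residue extension, whose group is a subquotient of the original group. So steps of degree at most $r$ remain such. Since all roots of unity are present, a radical step is cyclic. Its residue extension is then cyclic, and hence radical by Kummer theory.
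\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
Assume (C1) and apply Lemma \ref{lem:embed} with $S=\emptyset$. For $x^*$, every $W_M$ is positive definite and $\zeta_0\in\Theta$ is the unique minimizer of $f$ on $\Theta^+$. By Lemma \ref{lem:compact} and continuity, all data close to $x^*$ have a minimizer on $\Theta^+$ close to $\zeta_0$, and hence in $\Theta$.

Now suppose that $n_M-G_M<|M|$ for some $M$. For generic data, all maximal minors of $Y_M$ are nonzero. So there is a unit vector $v$ with support exactly $M$ and $v_M^\top Y_M=0$. Take $\Sigma=\bI-(1-\delta)vv^\top$ and $\mu_M^{(g)}=\bar x_{g,M}$. No other pattern contains $M$, so $f=n_M\log\delta+O(1)$ as $\delta\downarrow0$. The likelihood is unbounded.
\end{proof}

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Exchanging the features if necessary, assume $\varepsilon_1\ge\varepsilon_2$. Note that $N=m_1+m_2-n$.

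\medskip\noindent\textbf{(a) To reduce to one equation.}
Put $X_i=1/\sigma_{ii}$, $Z=\sigma_{12}X_1X_2$ and $t=\rho_{12}^2$, so that $Z^2=tX_1X_2$. The function $f$ is quadratic in $\mu^{(g)}$. If $n^{(g)}=0$, the matrix of this quadratic form is diagonal and nonsingular. Otherwise its determinant is
\[
(n^{(g)}+n_1^{(g)})(n^{(g)}+n_2^{(g)})(1-q_gt)/\det\Sigma,
\]
with $q_g=0$ for a non-mixed class. So the means can be eliminated when all $1-q_gt\ne0$.

By generalized least squares, the mean terms of class $g$ in \eqref{eq:suff} then become $\xi^\top\operatorname{Cov}(\xi)^{-1}\xi$, where $\xi$ lists those $\xi_i^{(g)}$ that are defined. These have variances $\sigma_{ii}$, and covariance $\sqrt{q_g}\,\sigma_{12}$ in a mixed class. What remains of $f$ is
\begin{equation}\label{eq:profile}
\bar f=n\log(1-t)+\sum_{i=1}^2\big[\alpha_i(t)X_i-m_i\log X_i\big]-2\gamma(t)Z .
\end{equation}
Where $t\ne0$, we may use $(X_1,X_2,t)$ as local coordinates. The likelihood equations become
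\begin{equation}\label{eq:linear}
\alpha_1X_1-\gamma Z=m_1,\qquad \alpha_2X_2-\gamma Z=m_2,\qquad
\alpha_1'X_1+\alpha_2'X_2-\tilde\gamma Z=\frac n{1-t}.
\end{equation}
This linear system in $(X_1,X_2,Z)$ has determinant $\Delta$, and Cramer's rule gives $\Delta X_i=\Delta_i$ and $\Delta Z=\Delta_0$. For generic data, Lemma \ref{lem:generic}(ii) shows that every critical point has $t\notin\{0,1,1/q_g\}$. It therefore satisfies \eqref{eq:linear}, and $\cP(t)=0$.

\medskip\noindent\textbf{(b) To bound the degree.}
Let $\mathcal R=\Delta_0^2-t\Delta_1\Delta_2$. Expanding the definition gives
\[
\Delta_1=\alpha_2\Big(\frac{n\gamma}{1-t}-m_1\tilde\gamma\Big)+(m_1-m_2)\gamma\alpha_2',
\]
and symmetrically for $\Delta_2$. So the finite poles of $\mathcal R$ are at $0$, of order at most $1$, and at $1$ and the points $1/q_g$, of order at most $6$.

For $q\in\cQ_1$, we claim that the order at $t_0=1/q$ is at most $4$. The residues $a_1,a_2,b$ of $\alpha_1,\alpha_2,\gamma$ at $t_0$ come from a single class, so $a_1a_2=t_0b^2\ne0$. Hence $E=\alpha_1\alpha_2-t\gamma^2$ has at most a simple pole there, with residue $E_0$, say. Since $(t\gamma^2)'=t\gamma\tilde\gamma$, we have $\Delta=\gamma E'-\tilde\gamma E$. With $u=t-t_0$, it follows that
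\[
\Delta=bE_0u^{-3}+O(u^{-2}),\qquad \Delta_0=(m_1+m_2)a_1a_2u^{-3}+O(u^{-2}).
\]
The definition of $\Delta_i$ gives
\begin{align}
\alpha_1\alpha_2\mathcal R&=\alpha_1\alpha_2\Delta_0^2-t(\gamma\Delta_0+m_1\Delta)(\gamma\Delta_0+m_2\Delta)\label{eq:R}\\
&=\Delta_0\big[E\Delta_0-t(m_1+m_2)\gamma\Delta\big]-tm_1m_2\Delta^2.\nonumber
\end{align}
The coefficient of $u^{-4}$ in the bracket is $(m_1+m_2)E_0(a_1a_2-t_0b^2)=0$. So the right side has a pole of order at most $6$. As $\alpha_1\alpha_2$ has a pole of order exactly $2$, the claim follows.

Thus $\cP$ is a polynomial in $t$, and its coefficients are polynomials in $x$. As $t\to\infty$,
\[
\Delta_0=O(t^{\varepsilon-3}),\qquad \Delta_1=O(t^{\varepsilon_2-3}),\qquad \Delta_2=O(t^{\varepsilon_1-3}).
\]
Therefore $\deg\cP\le 7+4|\cQ_1|+6|\cQ_2|+\max(2\varepsilon-6,\varepsilon-5)=d$.

\medskip\noindent\textbf{(c) To construct a special family of data.}
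Let $J_1=\cQ_1\cup\cQ_2$ and $J_2=\cQ_2$, with $0$ added to $J_i$ when $\varepsilon_i=1$. Take indeterminates $\kappa$ and $e=(e_{iq})_{i=1,2;\,q\in J_i}$, and put $\F=\Qb(e)$. With $z=1/t$, set
\[
\pi_i=\prod_{q\in J_i}\frac{1-e_{iq}t}{1-qt}=\prod_{q\in J_i}\frac{z-e_{iq}}{z-q}.
\]
There are data $x^\circ$, lying in a tower of square roots over $\F(\kappa)$, for which
\[
\alpha_i=\frac{\pi_i}{1-t},\qquad \gamma=\frac{\sqrt\kappa}{1-t}.
\]
Indeed, $\pi_i/(1-t)$ is a linear combination of $1/(1-t)$ and the functions $1/(1-qt)$, $q\in J_i$. The statistics $W$, $v_i$ (when $\varepsilon_i=1$) and $\xi_i^{(g)}$ ($g$ mixed) depend on disjoint sets of linear coordinates of $x$. They can be prescribed using square roots, by (C1) in the case of $W$. For each nonzero $q\in J_1$ we use $\xi_1^{(g)}$ of one class with $q_g=q$. For $q\in\cQ_2$ we use $\xi_2^{(g)}$ of a different such class. All other contrasts of mixed classes are set to zero.

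Let $\omega_i=\frac{d}{dz}\log\pi_i$, and define
\[
\Lambda=m_1\omega_1+m_2\omega_2+\frac Nz-\frac N{z-1},\qquad \Xi=\frac1z+\omega_1+\omega_2 .
\]
At $x^\circ$ we have $\Delta_0=\alpha_1\alpha_2z^2\Lambda$ and $\Delta=-\alpha_1\alpha_2\gamma z^2\Xi$. By \eqref{eq:R}, the specialization $\cP^\circ$ of $\cP$ is a nonzero element of $\F(t)$ times $\Phi-\kappa$, where
\[
\Phi=\frac{z\,\pi_1\pi_2\,\Lambda^2}{(\Lambda-m_1\Xi)(\Lambda-m_2\Xi)}\in\F(z).
\]

\medskip\noindent\textbf{(d) To count the critical points.}
Put $k=2|\cQ_1|+3|\cQ_2|+\varepsilon$. Then $d=2k+1$ if $\varepsilon>0$, and $d=2k+2$ if $\varepsilon=0$. The function $\Lambda$ has exactly $k+2$ poles, all simple. Its residues are positive at the $e_{iq}$, and negative at $1$ and on $\cQ_1\cup\cQ_2$. The residue at $0$ is $N$, $n_2$ or $-n$, according as $\varepsilon$ is $0$, $1$ or $2$. At infinity,
\[
\Lambda=cz^{-2}+O(z^{-3}),\qquad c=\sum_{i}\sum_{q\in J_i}m_i(e_{iq}-q)-N\neq0 .
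\]
So $\Lambda=U/D$ in lowest terms, where $D$ is monic of degree $k+2$, and $U$ has degree $k$ and leading coefficient $c$.

Suppose that $k>0$, so that $J_1\neq\emptyset$. We show that $U$ is irreducible over $\F$ and shares no zero with $\Xi$. Let $e_0$ be one of the $e_{1q}$, and let $\F_0$ be generated over $\Qb$ by the other coordinates of $e$. Write $\Lambda=m_1/(z-e_0)+U_0/D_0$ with $U_0,D_0\in\F_0[z]$ coprime and $D_0$ monic. Then
\[
U=m_1D_0+(z-e_0)U_0
\]
has degree one in $e_0$, with coprime coefficients. By Gauss's lemma it is irreducible over $\F$. A root $z_0$ of $U$ satisfies $e_0\in\F_0(z_0)$, so it is transcendental over $\F_0$. But
\[
\Lambda-m_1\Xi=(m_2-m_1)\omega_2+\frac{n_2}z-\frac N{z-1}
\]
is a nonzero element of $\F_0(z)$, and cannot vanish at $z_0$. Hence $\Xi(z_0)\ne0$.

It follows that $\Phi$ has a double zero at each of the $k$ roots of $U$. For every $k\ge0$, it has a simple zero at $z=\infty$, where $\Phi\sim c^2/(m_1m_2z)$. If $\varepsilon=0$, it also has a simple zero at $z=0$, where $\Lambda$, $\Lambda-m_1\Xi$ and $\Lambda-m_2\Xi$ have residues $N$, $n_2$ and $n_1$. Therefore $\deg\Phi\ge d$.

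The equation $\Phi=\kappa$ has $\deg\Phi$ distinct solutions. They are transcendental over $\F$, so they all give roots of $\cP^\circ\ne0$. By (b), $\deg\Phi=\deg\cP^\circ=d$. In particular, the zeros of $\Phi$ just listed are all of its zeros.

By transcendence, no root of $\cP^\circ$ equals $0$, $1$ or $1/q_g$, or is a zero of $\Delta\Delta_0$. These properties, together with having $d$ distinct roots, are expressed by the nonvanishing of polynomials in the data (the leading coefficient, the discriminant and resultants). So they hold for generic data. Each root of $\cP$ then gives a unique solution of \eqref{eq:linear}, and this solution has $tX_1X_2=Z^2\neq0$. It is therefore a critical point. With (a), this proves (i).

\medskip\noindent\textbf{(e) To find the Galois group.}
Assertion (ii) is trivial for $d=2$, so let $d\ge3$, that is, $k>0$. Let $\Gamma$ be the Galois group of the equation $\Phi=\kappa$ over $\F(\kappa)$. It is transitive, since $[\F(z):\F(\Phi)]=d$.

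\emph{The group $\Gamma$ contains a $3$-cycle.} Put $\tilde U(t)=t^kU(1/t)$ and $\tilde D(t)=t^{k+2}D(1/t)$. The list of zeros in (d) shows that $\Phi=t\tilde U^2/V$ for a polynomial $V\in\F[t]$ of degree at most $d$. Explicitly,
\[
V=\tilde D^2\,(z\Lambda-m_1z\Xi)(z\Lambda-m_2z\Xi)/(\pi_1\pi_2).
\]
Expanding in powers of $t$ shows that $V\in\Qb[e][t]$ and $V(0)=m_1m_2$.

Choose a real point $e^*$ with distinct coordinates outside $[0,1]$ and with $c=0$. If $e$ has one coordinate, take $q+N/m_1>1$. If it has more, take all but one large and positive, and solve for the last, which is then negative.

At $e^*$, the form $\Lambda\,dz$ has $k+2$ simple poles and is regular at $\infty$, so it has $k$ zeros on the Riemann sphere. On the circle $\mathbb R\cup\{\infty\}$, the poles with positive residue are consecutive, and so are those with negative residue. Hence $k$ of the arcs between consecutive poles have residues of the same sign at both ends. Each of these arcs contains a zero, because a primitive of the form tends to the same infinite limit at both ends. So all $k$ zeros are simple. One of them is $z=\infty$ because $c=0$, and none is $z=0$. Thus, at $e^*$,
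\[
t\tilde U^2=\text{const}\cdot t^3\prod_{j=1}^{k-1}(t-t_j)^2
\]
with a nonzero constant and distinct nonzero $t_j$.

By Hensel's lemma over $\mathcal O=\mathbb C[[e-e^*,\kappa]]$, the polynomial $t\tilde U^2-\kappa V$ is the product of a monic cubic reducing to $t^3$, of $k-1$ quadratics, and of a factor of degree at most one. At $e=e^*$ the cubic is Eisenstein over $\mathbb C[[\kappa]]$, since $V(0)\neq0$. It is therefore irreducible over $\mathcal O$, and over the fraction field of this normal ring. The Galois group over that field is a subgroup of $\Gamma$. It lies in $\mathfrak S_3\times\mathfrak S_2^{\,k-1}$ and has order divisible by $3$, so it contains a $3$-cycle.

\emph{The group $\Gamma$ is primitive.} By L\"uroth's theorem, a system of blocks of size $b$ gives a decomposition $\Phi=\Phi_1\circ\Psi$ over $\F$ with $\deg\Psi=b$. As $z=\infty$ is a simple zero of $\Phi$, the point $\Psi(\infty)$ is a simple zero of $\Phi_1$. So the fiber of $\Psi$ through $\infty$ consists of zeros of $\Phi$, with the same multiplicities as in $\Phi$. This fiber is defined over $\F$, so it contains either all roots of the irreducible polynomial $U$ or none. Hence $b\le2$ or $b\ge d-1$. A $3$-cycle preserves no partition into pairs, and $d-1$ does not divide $d$. So $b\in\{1,d\}$.

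A primitive group with a $3$-cycle contains $\mathfrak A_d$, by Jordan's theorem \cite[Theorem 3.3A]{dm}. Since $\mathfrak A_d$ has no subgroup of index $2$, the group still contains $\mathfrak A_d$ after adjoining the square roots needed for $x^\circ$. Finally, the Galois group of a separable specialization of the same degree embeds, as a permutation group, in the generic Galois group \cite[Chapter VII, \S2]{lang}. This proves (ii).

\medskip\noindent\textbf{(f) To obtain two local maxima.}
As in Murray's example \cite{murray}, the two maxima will have correlations of opposite signs. If $d\ge5$, there is a mixed class or $\varepsilon=2$. So we can fix real values of the $v_i$ and $\xi_i^{(g)}$ with
\[
v_i+\sum_{g\text{ mixed}}(\xi_i^{(g)})^2>0\qquad(i=1,2).
\]
Take $W=\delta\bI$. The minimum of \eqref{eq:profile} on $\{\sigma_{12}=0\}$ is $\sum_im_i[1+\log(\alpha_i(0)/m_i)]$, which is bounded below as $\delta\downarrow0$. At the two points $\sigma_{11}=\sigma_{22}=1$, $\sigma_{12}=\pm\sqrt{1-\delta}$, we have $\bar f=n\log\delta+O(1)$.

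For small $\delta$, both values lie strictly below that minimum, and this persists for nearby data. By Lemma \ref{lem:compact}, $f$ attains its minimum on each of the sets $\{\sigma_{12}\ge0\}$ and $\{\sigma_{12}\le0\}$ in $\Theta=\Theta^+$. Neither minimizer has $\sigma_{12}=0$, so they are distinct local maxima of the likelihood.

It remains to deduce $d\ge5$ from (C2). If there is a mixed class, then $d\ge6$. Otherwise, for each $i$ take a class with $n_i^{(g)}\ge1$. By (C2), either $n_i^{(g)}\ge2$ or $n^{(g)}\ge1$. In both cases $\varepsilon_i=1$, so $d=5$. \qed

\section{Proof of Theorem \ref{thm:laminar}}\label{app:laminar}
By laminarity, the sets $O_B$ that contain a given sample form a chain, and $\up$ is the union of the blocks preceding $B$ in that chain. Put
\[
P_B=\Sigma_{B,\up}\Sigma_\up^{-1},\qquad Q_B=\Sigma_B-P_B\Sigma_\up P_B^\top,\qquad a_B^{(g)}=\mu_B^{(g)}-P_B\mu_\up^{(g)},
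\]
for the classes $g$ that meet $O_B$. Successive conditioning writes the likelihood as the product, over $B$ and $s\in O_B$, of the density of $N(a_B^{(g(s))}+P_Bx_{s,\up},\,Q_B)$ at $x_{s,B}$.

Every identifiable covariance is an entry of some $\Sigma_B$ or $\Sigma_{B,\up}$. So $\theta$ is recovered recursively from the $(a_B^{(g)},P_B,Q_B)$. Moreover, all values with $Q_B$ positive definite occur: the regressions, with independent errors, define a nondegenerate normal vector. Thus $\Theta$ is diffeomorphic to the product of the parameter spaces of these regressions.

Choose $M\supseteq\up\cup B$. The matrix $\mathbf W_B$ dominates a principal submatrix of $W_M$, so it is positive definite for generic real data by (C1). Each regression likelihood therefore has the unique maximizer
\[
P_B=\bP_B,\qquad Q_B=\bQ_B,\qquad a_B^{(g)}=[\bar x_B^{(g)}]_2-\bP_B[\bar x_B^{(g)}]_1 .
\]
Transforming back gives Algorithm \ref{alg}. Its output is a rational function of $T$. By Lemma \ref{lem:generic}(i), every critical point is given by the same rational function, so there is only one. \qed

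\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We prove the last assertion first. Let $S=\{i,j\}$ and choose $M\supseteq S$. The number of samples observing $S$, minus the number of their classes, is at least $n_M-G_M\ge2$. So the restricted design satisfies (C1).

\medskip\noindent\textbf{(a) To exclude $(d-1)$-solvability.}
Take generic real data $y$ on $S$. By Lemma \ref{lem:compact}, $f_S$ has a minimizer $\theta_S\in\Theta_S$. Its squared correlation $t^*$ is a root of $\cP$.

For $d\ge5$, the group $\mathfrak A_d$ is simple and nonabelian, and has no proper subgroup of index less than $d$. So the Galois group of $\cP$ still contains $\mathfrak A_d$ after a cyclic extension, or an extension of degree at most $d-1$. Hence $\cP$ stays irreducible along any tower of such steps, and $t^*$ is not $(d-1)$-solvable over $\Qb(y)$.

Let $x^*$ be given by Lemma \ref{lem:embed}. The Hessian of $f_S$ at $\theta_S$ is nonsingular by Lemma \ref{lem:generic}(ii), so the Hessian of $f(\cdot\,;x^*)$ at $(\theta_S,\zeta_0)$ is nonsingular too. Introduce one indeterminate for each observed entry, and call the tuple $h$. The implicit function theorem gives power series $\theta(h)$ that form a critical point for the data $x^*+h$, with $\theta(0)=(\theta_S,\zeta_0)$. The pair $(x^*+h,\theta(h))$ is generic.

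Suppose that $\rho_{ij}^2$ is $(d-1)$-solvable for some generic pair. By Lemma \ref{lem:generic}(iii), $\rho_{ij}^2(\theta(h))$ is $(d-1)$-solvable over $\Qb(x^*+h)$, and hence over $\Qb(x^*)(h)$. By Lemma \ref{lem:special}, $t^*$ is $(d-1)$-solvable over $\Qb(x^*)$. Since $x^*$ is expressible by radicals over $\Qb(y)$, the same holds over $\Qb(y)$. This is a contradiction.

\medskip\noindent\textbf{(b) To obtain two local maxima.}
Now choose generic $y$ in the open set of Theorem \ref{thm:two}(iii). The two local minima of $f_S$ have positive definite Hessians by Lemma \ref{lem:generic}(ii). By Lemma \ref{lem:embed}, they give two critical points of $f(\cdot\,;x^*)$ in $\Theta$ with positive definite Hessians. By the implicit function theorem, both persist for all data in a neighborhood of $x^*$. This neighborhood has positive probability, so statement (e) fails.

\medskip\noindent\textbf{(c) To conclude.}
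If the design is laminar, Theorem \ref{thm:laminar} gives statements (b)--(e). Otherwise some pair of features crosses, and (C2) gives $d\ge5$ by Theorem \ref{thm:two}(iii). Then statements (c), (d) and (e) fail by the two steps above. A unique critical point would be algebraic over $\Qb(x)$ and equal to all of its conjugates, so it would lie in $\Qb(x)$. Hence statement (b) fails as well. \qed

\section{Proof of Theorem \ref{thm:lda}}\label{app:lda}
No two sets $O_i$ are disjoint here, so the design is laminar if and only if it is monotone. The monotone case follows from Theorem \ref{thm:laminar}.

Otherwise $p\ge2$. Fix a generic pair $(x,\theta)$, and let $\K$ be the field of all elements expressible by radicals over $\Qb(x)$. By Lemma \ref{lem:generic}(ii), $\Sigma$ is invertible and the coordinates of $\beta_{gh}$ are nonzero. Suppose that their ratios lie in $\K$.

For $v\in\mathbb Q^p$, add $v$ to the observed entries of class $g$ and to $\mu^{(g)}$. This gives another generic pair with the same field $\Qb(x)$. For this pair,
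\[
\beta_{gh}=L\binom1v,\qquad L=\Sigma^{-1}\big[\,\mu^{(g)}-\mu^{(h)},\ \bI\,\big].
\]
By Lemma \ref{lem:generic}(iii), the ratios of the coordinates of this vector lie in $\K$ for every $v$.

Consider the $p\times(p+1)$ matrices $\tilde L$ such that $\tilde L\binom1v$ is a multiple of $L\binom1v$ for all $v\in\mathbb Q^p$. They are the solutions of a linear system over $\K$. The rows of a solution, viewed as linear forms, satisfy $\tilde L_aL_b=\tilde L_bL_a$ identically. The rows of $L$ are linearly independent, so unique factorization shows that $\tilde L$ is a scalar multiple of $L$.

The solution space is thus the line spanned by $L$, and it contains a nonzero matrix over $\K$. Hence a nonzero multiple of $\Sigma$ has entries in $\K$, and every $\rho_{ij}^2$ lies in $\K$. This contradicts Theorem \ref{thm:main}. \qed

\end{document}
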